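# Minimax Confidence Intervals and Exploration for the Optimal Value in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short a confidence interval for the optimal value of a Markov decision process (MDP) can be if it must stay valid when actions are tied or nearly tied. For a fixed horizon and action set, with $m_s$ states and $n$ episodes, the minimax half-width has order $\min\{1,\sqrt{m_s/(n\log m_s)}\}$ for all $n$ and $m_s$. For a discounted MDP observed along one long trajectory with state-action frequencies at least $\eta$, the rate $(n\eta)^{-1/2}$ can be improved by a power of $\log(1/\eta)$. The best power is $1/2$ for small discount factors $\gamma$, and it has order $1-\gamma$ as $\gamma\to1$. Our estimator extrapolates a smoothed value iteration in the sample size, and its analysis rests on a dimension-free inequality for Poisson samples with complex rates. We also show that an exploration rule that converges to a fixed allocation can gain at most a logarithm, whereas a random allocation gains a power of $m_s$ in MDPs of small diameter.

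## 1. Introduction

In reinforcement learning (RL), an agent collects data from an MDP whose dynamics and rewards are unknown. A basic summary of the environment is the optimal value $\chi^*$, the largest expected reward attainable from a given initial distribution. A confidence interval for $\chi^*$ tells the agent how much can still be gained over the policy in use.

Zhu, Dong and Lam (2024) develop the large-sample theory of the plug-in estimator of $\chi^*$. When the optimal policy is unique, they obtain a Gaussian limit with an explicit variance. They use that variance to design exploration rules in the style of optimal computing budget allocation (OCBA), including one that minimizes the interval width for $\chi^*$. When optimal actions are tied, they show that the limit can be non-Gaussian.

The second case governs uniform validity, and it becomes severe in large state spaces. If actions with noisy rewards are tied at $m_s$ equally likely states, the plug-in estimator has standard deviation of order $n^{-1/2}$ but bias of order $\sqrt{m_s/n}$. This raises two questions. How short can a uniformly valid interval be? How should the agent explore to obtain it?

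Our first contribution concerns interval length. For every fixed horizon of at least two stages, the minimax half-width has order $\min\{1,\sqrt{m_s/(n\log m_s)}\}$, with no restriction on the relation between $n$ and $m_s$ (Theorem 2). In particular, the logarithmic gain persists as $n\to\infty$. For the discounted single-trajectory model, the answer changes with the discount factor (Theorem 3). The full gain is available for small $\gamma$, it is impossible for $\gamma>e^{-1/12}\approx0.92$, and its exponent has order $1-\gamma$ as $\gamma\to1$.

The literature on nonregular inference explains why ties are difficult (Hirano and Porter 2012, Laber et al. 2014). It offers intervals based on sequential estimation (Luedtke and van der Laan 2016, Shi et al. 2022) or on smoothing the maximum (Whitehouse et al. 2025, Lu et al. 2026). These results do not identify the worst-case dependence on the number of states. Minimax results for tabular RL, in turn, mainly concern learning a policy or all Q-values, for which the plug-in approach is optimal (Azar et al. 2013, Zurek and Chen 2026). Kong et al. (2020) show that estimating the optimal value can be easier than learning a policy in linear contextual bandits.

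The closest statistical work is on nonsmooth functionals (Lepski et al. 1999, Cai and Low 2011, Valiant and Valiant 2011). With one layer of binary decisions, $\chi^*$ is essentially an $L_1$ distance. Jiao et al. (2018) obtain the rate above for that problem when $n$ is at most polynomial in $m_s$, and our lower bounds use the moment-matching method of this literature. Its upper bounds approximate each term of a sum by a polynomial. In an MDP, maxima are nested, each may depend on arbitrarily many successor states, and successors are shared. Our main technical contribution is an upper bound that loses nothing under this composition.

We run a smoothed value iteration on subsamples and combine the results linearly, as in the jackknife and in simulation-extrapolation (Cook and Stefanski 1994). To bound the bias, we continue the sampling rate into the complex plane. Complex analysis has been used for extrapolation problems by, among others, Polyanskiy and Wu (2019). Our difficulty is that every state-action pair contributes a complex measure, and the total variations multiply. We show that each of these measures preserves positivity of the real part of holomorphic functions on a suitable cone, which removes the dependence on the number of pairs. A related idea in physics represents complex weights by positive measures on a complexified space (Weingarten 2002).

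Our second contribution concerns exploration. OCBA-type rules and their relatives aim at a nonrandom limiting allocation (Al Marjani et al. 2021, Zhu et al. 2024, Hu et al. 2026). We show that any rule that always has such a limit needs half-width of order $\sqrt{m_s/(n\log m_s)}$, even in MDPs of logarithmic diameter. A rule whose allocation stays random does better by a power of $m_s$ (Theorem 4). The rule applies the multilevel fixed-point method of Beck et al. (2023) to the error of a pilot estimate.

Section 2 sets up the problem. Section 3 presents the estimator and the minimax rates, Section 4 treats exploration, and Section 5 discusses limitations. The proofs are in the appendices.

### 1.1. Notations

There are $m_s$ states, $m_a\ge2$ actions and $N=m_sm_a$ pairs $z=(s,a)$. We write $|\cdot|$ for the Euclidean norm. The positive constants $c$ and $C$ may change from line to line. They depend only on $m_a$ in Theorems 1 and 2. In Theorems 3 and 4, they may also depend on $\gamma$ and on the constant $p$ of Assumption 1.

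## 2. Problem Setup

Rewards lie in $[0,1]$, and the initial distribution $\rho$ is known. We make no assumption about uniqueness of optimal actions or about gaps between Q-values.

In the *finite-horizon* model, using the pair $z$ at stage $h\in\{1,\dots,L\}$ produces an outcome $(r,s')$ from an unknown law that depends on $(h,z)$. We set $V_{L+1}=0$ and
$$Q_h(z)=\mathbb E[r+V_{h+1}(s')\mid h,z],\qquad V_h(s)=\max_aQ_h(s,a),\qquad \chi^*=\rho^TV_1.$$
Let $w_h(z)$ be the probability of using $z$ at stage $h$ when actions are chosen uniformly at random.

In the *discounted* model, the outcome law depends only on $z$, and
$$Q(z)=\mathbb E[r+\gamma V^*(s')\mid z],\qquad V^*(s)=\max_aQ(s,a),\qquad\chi^*=\rho^TV^*.$$
The data are a single trajectory of $n$ steps, started from $\rho$ and never reset.

For a class of problems, the *minimax half-width* $\Delta_n$ is the infimum of all $\delta$ for which some procedure satisfies
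$$\mathbb P(|\hat\chi-\chi^*|\le\delta)\ge0.95$$
throughout the class. A procedure includes the exploration rule, unless that rule is specified as part of the problem.

## 3. Quantifying Minimax Estimation Errors

### 3.1. Extrapolated Value Iteration

We first consider *Poisson data* in the finite-horizon model. Independently for each $(h,z)$, we observe a Poisson number of independent outcomes, with unknown mean $\lambda_h(z)$.

The estimator propagates *labels* $(v,\sigma)$, which consist of a value and a smoothing scale. The maximum is replaced by
$$(v,\sigma)\oplus(v',\sigma')=\left(\frac{v+v'+\sqrt{(v-v')^2+(\sigma+\sigma')^2}}2,\ 6(\sigma+\sigma')\right).$$
Fix an integer $T\ge2$ and a large constant $R_0=R_0(m_a)$. Put $M=600L$. For a parameter $\zeta$, define
$$\omega=1+\zeta^{1/M},\quad t=\frac T{\omega^M},\quad R=R_0\omega^{16},\quad\beta_h=R^{2(L-h)+1},\quad g(\tau)=\Big(1+\frac1{R\tau}\Big)^{-1/2}.\tag{1}$$
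If $T<\zeta\le2T$, then $2^{-M-1}\le t<1$.

**Algorithm 1.** For each $\zeta\in\{T+1,\dots,2T\}$, compute $Z(\zeta)$ as follows.

1. Keep each observation with probability $t$. Give each kept observation a uniform time stamp in $[0,1]$, and assign it to one of two streams by a fair coin.
2. Set $X_{L+1}=0$. For $h=L,\dots,1$, perform steps 3 and 4.
3. For each pair $z$ and time $u\in[0,1]$, let $(r,s')$ be the latest first-stream outcome of $(h,z)$ stamped before $u$. Put $\xi(u)=(r,0)+X_{h+1}(s')$, or $\xi(u)=0$ if there is no such outcome. Let $\tau$ be the eighth stamp in the second stream, or $\infty$ if there is none. Set
$$Y_h(z)=\int_0^1\xi(u)\,du+\big(0,\ \beta_h\,g(\tau\wedge1)\big).$$
4. Set $X_h(s)=Y_h(s,1)\oplus\dots\oplus Y_h(s,m_a)$, evaluated from left to right.
5. Let $Z(\zeta)$ be the first coordinate of $\sum_s\rho(s)X_1(s)$.

With $i$ and $j$ ranging over $\{T+1,\dots,2T\}$, return
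$$\hat\chi_T=\sum_jc_jZ(j),\qquad c_j=\frac{b_j}{\sum_ib_i},\qquad b_j=\frac{2j}{(1+j)^3}\prod_{i\ne j}\frac{i+j}{i-j}.\tag{2}$$

The second stream measures how well a pair has been sampled, so rarely visited pairs receive more smoothing. Each scale is passed on to the preceding stage, where it protects the next maximum.

**Theorem 1.** *Suppose that $\lambda_h(z)\ge nw_h(z)$ for all $h$ and $z$, where $n>0$. Then, for every integer $T\ge2$,*
$$|\mathbb E\hat\chi_T-\chi^*|\le C^L\sum_{h,z}\min\left\{w_h(z),\sqrt{\frac{w_h(z)}{nT}}\right\},\qquad \operatorname{Var}(\hat\chi_T)\le\frac{C^Le^{7T}}n.$$

The bias bound is the one expected of a plug-in estimator with $nT$ observations. The price in variance does not depend on the number of states. We can therefore take $T$ proportional to $\log m_s$.

### 3.2. The Finite-Horizon Rate

Suppose that the agent collects $n$ episodes, with any adaptive choice of actions.

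**Theorem 2.** *For all $L\ge2$, $m_s\ge2$ and $n\ge1$, the class of MDPs with horizon $L$ and $m_s$ states satisfies*
$$c\,\min\left\{1,\sqrt{\frac{m_s}{n\log m_s}}\right\}\le\Delta_n\le C^L\min\left\{1,\sqrt{\frac{m_s}{n\log m_s}}\right\}.$$
*The upper bound is attained with uniformly random actions.*

Thus, for fixed $L$ and $m_a$, half-width $\epsilon$ requires $\Theta(m_s/(\epsilon^2\log m_s))$ episodes, uniformly over all sufficiently small $\epsilon$. Nesting the maxima changes neither the power of $\epsilon$ nor the power of the logarithm.

### 3.3. Discounted Problems under a Given Exploration Policy

Now let the trajectory be generated by a stationary policy $\pi$. Write $w$ for the stationary law of the state-action chain. Fix $p\in(0,1/(2m_a)]$, and put $\Lambda=\log(1/\eta)$.

**Assumption 1.** The state-action chain has mixing time at most $t_{\rm mix}$. For all $(s,a)$,
$$w(s,a)\ge\eta,\qquad\pi(a|s)\ge p,\qquad\sum_{a'}w(s,a')\ge p\,\rho(s).$$

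This is a quantitative form of sufficient exploration. It implies $N\le1/\eta$.

**Theorem 3.** *There is a constant $c_0>0$, depending only on $m_a$ and $p$, with the following property. For each $\gamma\in(0,1)$, all sufficiently small $\eta$, all $t_{\rm mix}\ge C\log\Lambda$ and all $n\ge Ct_{\rm mix}\Lambda/\eta$, the class of problems satisfying Assumption 1 has*
$$\frac{c}{\sqrt{n\eta}}\,\Lambda^{-\min\{1/2,\ 6\log(1/\gamma)\}}\le\Delta_n\le\frac{C}{\sqrt{n\eta}}\,\Lambda^{-\min\{1/2,\ c_0\log(1/\gamma)\}}.$$

For small $\gamma$, the bounds match and $\Delta_n$ has order $(n\eta\Lambda)^{-1/2}$. For $\gamma>e^{-1/12}$, that rate is unattainable. The obstruction is a decision tree of depth about $4\log_2\Lambda$. Its root takes a maximum over so many noisy leaves that the bias cannot be removed, and only discounting reduces its effect.

## 4. Exploration Policy

We now let the agent choose how to explore a discounted MDP. The *diameter* is the maximum, over ordered pairs of states, of the least expected time needed to travel from one to the other. Call an exploration rule *convergent* if, under every MDP in the class, its visit frequencies converge in probability to a nonrandom limit as $n\to\infty$. The limit may depend on the MDP.

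The asymptotic variance of Zhu et al. (2024) is convex in the allocation, so it gives no reason to randomize the allocation. The bias caused by ties does give one. It can be estimated by sampling a random subset of states much more heavily than the rest.

Put
$$J=\left\lceil\frac{100m_a}{\gamma^2(1-\gamma)^2}\right\rceil,\qquad\theta=\frac{\gamma(3-\gamma)}2,\qquad\kappa=\frac{\log(1/\theta)}{\log(5m_aJ)}>0.$$

**Algorithm 2.** Given a bound $D$ on the diameter, let $m=\lfloor n/(CDN)\rfloor$ for a large constant $C$.

1. Take uniformly random actions for $n/2$ steps, and use the estimated dynamics to plan a route to each state. Obtain each later outcome by traveling to the required pair.
2. Collect $m$ outcomes at every pair and compute the plug-in estimates $\hat Q$ and $\hat V$. For $x\in\mathbb R^{m_a}$, put $\phi_s(x)=\max_a\{\hat Q(s,a)+x_a\}-\hat V(s)$.
3. Define random corrections by $U_0=0$ and
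$$U_j(z)=\operatorname{Avg}_{mJ^j}\big[r+\gamma\hat V(s')-\hat Q(z)\big]+\gamma\sum_{l=1}^{j-1}\operatorname{Avg}_{J^{j-l}}\big[\phi_{s'}(U_l(s',\cdot))-\phi_{s'}(U_{l-1}(s',\cdot))\big].$$
Here $\operatorname{Avg}_k$ averages $k$ independent copies. Each copy uses a fresh outcome $(r,s')$ at $z$ and fresh recursive calls. Corrections are evaluated only when called.
4. Introduce an artificial pair $z_0$ whose next state has law $\rho$ and whose first average is zero. Return $\rho^T\hat V+U_j(z_0)/\gamma$, where $j=\lfloor\log N/\log(5m_aJ)\rfloor$.

**Theorem 4.** *Consider discounted MDPs with at most $m_s$ states and diameter at most $D$, where $m_s$ is sufficiently large and $D\ge10\log m_s$.*

1. *If exploration is restricted to convergent rules, every procedure with coverage $0.95$ and half-width $\delta_n$ satisfies*
$$\liminf_{n\to\infty}\sqrt n\,\delta_n\ge c\sqrt{m_s/\log m_s}.$$
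2. *Without this restriction, Algorithm 2 gives*
$$\limsup_{n\to\infty}\sqrt n\,\Delta_n\le C\sqrt{D\log m_s}\;m_s^{1/2-\kappa}.$$
3. *With arbitrary exploration,*
$$\liminf_{n\to\infty}\sqrt n\,\Delta_n\ge c\,m_s^{1/2-\log_2(1/\gamma)}/\log m_s.$$

When $D=m_s^{o(1)}$, convergent rules are therefore suboptimal by a power of $m_s$ for every $\gamma$. As $\gamma\to0$, $\kappa$ tends to $1/2$. As $\gamma\to1$, $\kappa$ has order $(1-\gamma)/\log(1/(1-\gamma))$, and part 3 shows that it cannot exceed order $1-\gamma$.

## 5. Concluding Remarks

We have determined the minimax interval length for the optimal value at every fixed horizon, and for discounted problems with small discount factors. We have also shown that the logarithmic gain weakens as the discount factor grows, and that convergence to a fixed allocation can be polynomially costly.

Several limitations remain. The constants in Algorithm 1 are far too large for practical use, and they grow exponentially with the horizon. Theorem 3 does not locate the discount factor at which the exponent leaves $1/2$, and it requires a trajectory long enough to visit every pair. Theorem 4 is asymptotic in $n$, and its upper and lower exponents do not coincide.

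## Appendix A. Proof of Theorem 1

### A.1. Complex Labels

Define the open convex cone
$$\mathcal K=\{(v,\sigma)\in\mathbb C^2:\ |\operatorname{Im}v|<\operatorname{Re}\sigma,\ |\arg\sigma|<\pi/3\},$$
and let $\mathcal K(b)=\mathcal K\cap\{|y|<b\}$. The closure $\overline{\mathcal K}$ contains $\mathbb R\times\{0\}$. All roots are principal.

**Lemma 1.** *(a) The operation $\oplus$ extends to a holomorphic map $\mathcal K\times\mathcal K\to\mathcal K$. For real $q$ and $q'$,*
$$|y\oplus y'-(\max(q,q'),0)|\le C\big(|y-(q,0)|+|y'-(q',0)|\big).$$

*(b) For each $y^*\in\mathbb R\times\{0\}$, there is a holomorphic function $e$ on $\mathcal K$ with $|y-y^*|\le21\operatorname{Re}e(y)$ and $|e(y)|\le9|y-y^*|$.*

*Proof.* For $|\operatorname{Im}d|<\operatorname{Re}\sigma$, let $S(d,\sigma)=(\sigma+id)^{1/2}(\sigma-id)^{1/2}$. Any two numbers $x_1,x_2$ in the right half-plane satisfy $\operatorname{Re}(x_1^{1/2}x_2^{1/2})\ge(\operatorname{Re}x_1\operatorname{Re}x_2)^{1/2}$. Hence $\operatorname{Re}S\ge\operatorname{Re}\sigma-|\operatorname{Im}d|>0$.

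Put $x=|\operatorname{Re}d|$. Then $|S^2-x^2|\le2x|\sigma|+2|\sigma|^2$ and $|S+x|\ge\max(x,|S-x|)$. Considering $x\ge|\sigma|$ and $x<|\sigma|$ separately gives
$$\big|S(d,\sigma)-|\operatorname{Re}d|\big|\le4|\sigma|.\tag{3}$$

For (a), use $S(v-v',\sigma+\sigma')$ as the square root. By (3), the first coordinate of $y\oplus y'$ is within $\frac52|\sigma+\sigma'|\le5\operatorname{Re}(\sigma+\sigma')$ of $\max(\operatorname{Re}v,\operatorname{Re}v')$. Both claims follow.

For (b), write $y^*=(q,0)$ and take $e(y)=S(v-q,2\sigma)$. Then $\operatorname{Re}e\ge\operatorname{Re}\sigma\ge|\sigma|/2$, and (3) gives both inequalities. ∎

### A.2. One Pair Sampled at a Complex Rate

For a bounded function $F$ of a marked Poisson process on $[0,1]$ and any $\alpha\in\mathbb C$, define
$$\mathbb E_\alpha F=\sum_{k\ge0}e^{-\alpha}\frac{\alpha^k}{k!}\,\mathbb E[F\mid k\text{ points}].$$
This is integration against a finite complex measure of total mass one, and it is entire in $\alpha$. For independent processes we use product measures.

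Let the marks be independent copies of a vector $\xi\in\overline{\mathcal K}$ with $|\xi|\le B$ and mean $\bar\xi$. Let $\hat\xi$ be the time average in step 3 of Algorithm 1, and let $\tau$ come from a second stream with the same rate. Assume that $\alpha_0=\operatorname{Re}\alpha>0$, and put
$$\Gamma=|\alpha|/\alpha_0,\qquad\epsilon=B/\sqrt{1+\alpha_0}.$$

**Lemma 2.** *There is an absolute constant $C_0$ for which the conclusion below holds in each of two cases.*

*(a) $Y=\hat\xi+(0,\sigma)$, where $\sigma$ is a constant with $|\arg\sigma|\le7\pi/24$ and $|\sigma|\ge C_0\Gamma\epsilon$. Here put $\varrho=|\sigma|$ and $\beta=B+|\sigma|$.*

*(b) $Y=\hat\xi+(0,\beta g(\tau\wedge1))$, where $|\arg R|,|\arg\beta|\le\pi/36$, $|R|\ge C_0\Gamma^{16}$ and $|\beta|\ge|R|B$. Here put $\varrho=|\beta|\min\{1,|R/\alpha|\}^{1/2}$.*

*Let $y^*\in\mathbb R\times\{0\}$ and $A,b\ge0$. If $f$ is holomorphic on $\mathcal K(20|\beta|)$ and $|f(y)|\le A+b|y-y^*|$ there, then*
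$$|\mathbb E_\alpha f(Y)|\le A+Cb\big(|\bar\xi-y^*|+\varrho\big).\tag{4}$$

The coefficient of $A$ in (4) is exactly one. This is what allows us to apply the lemma to any number of pairs.

*Proof.* We construct an ordinary random vector $Y^\circ$ with $\mathbb E|Y^\circ-\bar\xi|\le C\varrho$ such that
$$|\mathbb E_\alpha F(Y)-\mathbb EF(Y^\circ)|\le\mathbb E\operatorname{Re}F(Y^\circ)\tag{5}$$
for every bounded holomorphic $F$ on $\mathcal K(20|\beta|)$ with $\operatorname{Re}F\ge0$.

This suffices. Inequality (5) implies $0\le\operatorname{Re}\mathbb E_\alpha F(Y)\le2\mathbb E\operatorname{Re}F(Y^\circ)$. Apply the lower bound to $A+21be-e^{i\vartheta}f$ for every real $\vartheta$, and the upper bound to the function $e$ of Lemma 1(b). The result is (4).

Let $y_0=\bar\xi+(0,\varrho)$. If $\operatorname{Re}F(y_0)=0$, then $F$ is constant, so we may assume $\operatorname{Re}F(y_0)=1$. In both cases $\epsilon\le\varrho$. In case (b), the inequality $1+|\alpha|\le\Gamma(1+\alpha_0)$ gives the stronger bound
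$$\epsilon/\varrho\le\sqrt\Gamma/|R|.\tag{6}$$

*Step 1: Polynomial growth of $F$.* Consider any $\sigma$ with $0<|\sigma|\le2|\beta|$ and $|\arg\sigma|\le7\pi/24$. Put $q=\max\{|\sigma|/\varrho,\varrho/|\sigma|\}$. Let $x$ be within $|\sigma|/20$ of $\overline{\mathcal K}\cap\{|\cdot|\le B\}$, and put $y=x+(0,\sigma)$. We claim that
$$\big(\operatorname{Re}F(y)\big)^{\pm1}\le Cq^8\Big(1+\frac{|x-\bar\xi|}\varrho\Big)^{16},\qquad|\nabla F(y)|\le\frac{Cq^9}\varrho\Big(1+\frac{|x-\bar\xi|}\varrho\Big)^{16}.\tag{7}$$

The cone contains the ball of radius $|\sigma|/10$ about $(0,\sigma)$. It therefore contains the ball of radius $|\sigma|/20$ about $y$. It also contains the ball of radius $\varrho/2$ about $y_0$. Adding $(0,l)$ to a center, with $l>0$, increases the available radius by $l/2$.

Put $H=|y-y_0|+|\sigma|+\varrho$, and follow the three segments
$$y\to y+(0,H)\to y_0+(0,H)\to y_0.$$
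All the corresponding balls lie in $\mathcal K(20|\beta|)$. For a positive harmonic function on a ball of radius $d$ in $\mathbb R^4$, the gradient of its logarithm at the center has norm at most $4/d$. Integrating along the path gives
$$\big(\operatorname{Re}F(y)\big)^{\pm1}\le C\left(\frac{H^2}{|\sigma|\varrho}\right)^8.$$
This implies the first bound in (7). The same gradient estimate at $y$, together with the Cauchy–Riemann equations, gives the second.

*Step 2: A Fourier bound.* Identify $\mathbb C^2$ with $\mathbb R^4$. For $u,u'\in\mathbb R^4$ with $|u|\le1/\epsilon$, put $\varphi(x)=(u+iu')\cdot(x-\bar\xi)$. We claim that
$$|\mathbb E_\alpha e^{\varphi(\hat\xi)}|\le C\Gamma.\tag{8}$$

On the complex $L^2$ space of the mark law, let $\Pi$ be the projection onto constants, and put $\mathcal G=\alpha(\Pi-I)+\varphi$. Conditioning on the first arrival and applying the Feynman–Kac formula gives
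$$\mathbb E_\alpha e^{\varphi(\hat\xi)}=e^{\varphi(0)-\alpha}+\int_0^1\alpha e^{(\varphi(0)-\alpha)l}\,\langle e^{(1-l)\mathcal G}1,1\rangle\,dl.$$
This holds for $\alpha>0$. It extends to complex $\alpha$ because both sides are entire.

The function $\operatorname{Re}\varphi(\xi)$ has mean zero and is bounded by $2\sqrt{1+\alpha_0}$. If $\psi$ is a unit vector and $d=\|(I-\Pi)\psi\|\le1$, then
$$\operatorname{Re}\langle\mathcal G\psi,\psi\rangle\le-\alpha_0d^2+6\sqrt{1+\alpha_0}\,d\le10.$$
Thus $\|e^{l\mathcal G}\|\le e^{10}$ for $0\le l\le1$. Also $\operatorname{Re}\varphi(0)\le\sqrt{1+\alpha_0}\le1+\alpha_0/2$. The left side of (8) is therefore at most $e+2e^{11}\Gamma$.

*Step 3: Removing the sampling noise.* Fix $\sigma$ as in Step 1, and put $\delta=\epsilon/(20q)\le|\sigma|/20$. Convolve the complex law of $\hat\xi$ with a fixed smooth radial probability density, rescaled to have support in the ball of radius $\delta$. Call the resulting complex density $k$. It has integral one.

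By (8), the Fourier transform of $e^{u\cdot(x-\bar\xi)}k(x)$ has $L^1$ norm at most $C\Gamma\delta^{-4}$. Fourier inversion, followed by optimization over $u$, gives
$$|k(x)|\le C\Gamma\delta^{-4}e^{-|x-\bar\xi|/\epsilon}.$$
By the mean value property, $\mathbb E_\alpha F(\hat\xi+(0,\sigma))=\int F(x+(0,\sigma))k(x)\,dx$. Using (7) on the segment from $\bar\xi$ to $x$, we obtain
$$\big|\mathbb E_\alpha F(\hat\xi+(0,\sigma))-F(\bar\xi+(0,\sigma))\big|\le C\Gamma q^{13}\epsilon/\varrho.\tag{9}$$

In case (a), take $Y^\circ=\bar\xi+(0,\sigma)$. Then $q=1$, the right side of (9) is at most $C/C_0$, and $\operatorname{Re}F(Y^\circ)\ge c$ by (7). This proves (5) for large $C_0$.

*Step 4: The random scale in case (b).* For $|\arg\tau|<\pi/2$, we have $|\arg(\beta g(\tau))|\le7\pi/24$. Moreover, $|g(\tau)|$ is within a factor $\sqrt2$ of $\min\{1,|R\tau|\}^{1/2}$.

By analytic continuation in $\alpha$, expectations of functions of $\tau\wedge1$ can be computed with the density $\alpha^8\tau^7e^{-\alpha\tau}/7!$ on $(0,\infty)$. Its modulus is $\Gamma^8$ times the density of $G/\alpha_0$, where $G$ has the Gamma$(8,1)$ law. At $\tau=G/\alpha_0$, both $\sigma=\beta g(\tau)$ and $\sigma=\beta g(\tau\wedge1)$ satisfy
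$$q^2\le C\Gamma(G+1/G).$$

Replacing $\hat\xi$ by $\bar\xi$ costs at most $C\Gamma^{3/2}q^{13}/|R|$, by (6) and (9). Since $|g(\tau)-g(1)|\le C/|R|$ for $\tau>1$, replacing $\tau\wedge1$ by $\tau$ then costs at most $Cq^{10}/|R|$, by (7). As $\mathbb E(G+1/G)^{13/2}<\infty$, it follows that
$$\left|\mathbb E_\alpha F(Y)-\int_0^\infty F\big(\bar\xi+(0,\beta g(\tau))\big)\frac{\alpha^8\tau^7e^{-\alpha\tau}}{7!}\,d\tau\right|\le\frac{C\Gamma^{16}}{|R|}\le\frac C{C_0}.$$

Rotate the contour to the ray through $1/\alpha$. This is permitted because $F$ is bounded and $\operatorname{Re}(\alpha\tau)\ge\alpha_0|\tau|$ between the two rays. The integral becomes $\mathbb EF(Y^\circ)$, where
$$Y^\circ=\bar\xi+\big(0,\beta g(G/\alpha)\big).$$
We have $|Y^\circ-\bar\xi|\le\varrho\sqrt{2(1+G)}$. On the event $1\le G\le2$, (7) gives $\operatorname{Re}F(Y^\circ)\ge c$. Hence $\mathbb E\operatorname{Re}F(Y^\circ)\ge c$, and (5) holds for large $C_0$. ∎

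### A.3. Extrapolation

**Lemma 3.** *The weights in (2) satisfy $\sum_jc_j=1$ and $\sum_j|c_j|\le16\cdot22^T$. Let $f$ be holomorphic on $\operatorname{Re}\zeta>0$ and continuous on the closure. If $|f(\zeta)|\le\delta|1+\zeta|$ there, then $|\sum_jc_jf(j)|\le8\delta$.*

*Proof.* Let $W(\zeta)=\prod_{j=T+1}^{2T}(j-\zeta)/(j+\zeta)$, which has modulus one on the imaginary axis. Put
$$I(f)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{f(\zeta)}{W(\zeta)(1+\zeta)^3}\,d\zeta.$$
Then $|I(f)|\le\delta/2$. Closing the contour to the right gives $I(f)=\sum_jb_jf(j)$. For $f=1$, closing it to the left and using $1/W(\zeta)=W(-\zeta)$ gives $I(1)=W''(1)/2$.

We have $W(1)=T(T+1)/(2T(2T+1))\ge1/4$ and, since $T\ge2$,
$$\frac{W''(1)}{W(1)}=\Big(\sum_j\frac{2j}{j^2-1}\Big)^2-\sum_j\frac{4j}{(j^2-1)^2}\ge1-\frac12.$$
Thus $\sum_jb_j\ge1/16$. Finally,
$$\sum_j|b_j|\le\sum_j\frac{(4T)^{T-1}}{(j-T-1)!\,(2T-j)!}=\frac{(8T)^{T-1}}{(T-1)!}\le22^T.\qquad∎$$

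### A.4. The Bias

Let $\operatorname{Re}\zeta\ge0$, and define the parameters by (1). Then $|\omega|\ge1$ and $|\omega|^M\le2^M|1+\zeta|$. Put $\vartheta=|\arg\zeta|/M$. By the law of sines,
$$|\arg\omega|\le\vartheta-\frac{\sin\vartheta}{|\omega|}\le\vartheta\Big(1-\frac2{\pi|\omega|}\Big).$$
Hence $|\arg\omega^M|\le\pi/2-1/|\omega|$, which gives
$$|\omega^{-M}|\le2|\omega|\operatorname{Re}(\omega^{-M}).\tag{10}$$

Give both streams of $(h,z)$ the rate $\alpha=t\lambda_h(z)/2$. If $\lambda_h(z)>0$, then $\Gamma\le2|\omega|$, so $|R|\ge C_0\Gamma^{16}$ for large $R_0$. The choice $M=600L$ gives $|\arg R|,|\arg\beta_h|\le\pi/36$.

If all stage-$(h+1)$ pair labels lie in $\mathcal K(20|\beta_{h+1}|)$, Lemma 1 bounds the stage-$h$ marks by
$$1+C|\beta_{h+1}|\le|R\beta_{h+1}|=|\beta_h/R|.$$
At stage $L$, the marks are bounded by $1=|\beta_L/R|$. Lemma 2(b) therefore applies at every stage. Write $\varrho_h(z)$ for its value of $\varrho$. A pair with $\lambda_h(z)=0$ has a nonrandom label and $w_h(z)=0$, so it needs no integration and contributes nothing below.

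Let $y_h^*(z)=(Q_h(z),0)$. Freeze the stage-$h$ pair labels at $\mathbf y\in\mathcal K(20|\beta_h|)^N$, and let $F_h(\mathbf y)$ be the complex expectation of the output over the data of stages $1,\dots,h-1$. This function is holomorphic. We claim that
$$|F_h(\mathbf y)-\chi^*|\le C^h\Big(\sum_zw_h(z)|y_z-y_h^*(z)|+\sum_{l<h}\sum_zw_l(z)\varrho_l(z)\Big).\tag{11}$$

For $h=1$, this is Lemma 1(a). To pass from $h$ to $h+1$, freeze the stage-$(h+1)$ labels at $\mathbf y'$ and integrate the stage-$h$ pairs one at a time. When integrating $z$, apply (4) with all other terms of the current bound included in $A$. Those terms are unchanged. The term $|y_z-y_h^*(z)|$ is replaced by $C(|\bar\xi_z-y_h^*(z)|+\varrho_h(z))$.

The Bellman equation and Lemma 1(a) give
$$\sum_zw_h(z)|\bar\xi_z-y_h^*(z)|\le C\sum_{z'}w_{h+1}(z')|y'_{z'}-y_{h+1}^*(z')|.$$
This proves (11).

Now integrate stage $L$, where $\bar\xi_z=y_L^*(z)$. The full complex expectation $\Phi(\zeta)$ satisfies
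$$|\Phi(\zeta)-\chi^*|\le C^L\sum_{h,z}w_h(z)\varrho_h(z)\le C^L|R|^{2L}|\omega|^{M/2}\sum_{h,z}\min\left\{w_h(z),\sqrt{\frac{w_h(z)}{nT}}\right\}.$$
Here $|R|^{2L}|\omega|^{M/2}\le C^L|\omega|^M\le C^L|1+\zeta|$.

For each data configuration, the output is holomorphic in $\zeta$ and continuous up to the imaginary axis. It is locally bounded, uniformly over configurations. The Poisson series converge locally uniformly, so $\Phi$ has the same regularity. Since $\Phi(j)=\mathbb EZ(j)$ at the nodes, Lemma 3 applied to $\Phi-\chi^*$ proves the bias bound.

### A.5. The Variance

Fix a node $\zeta$, and put $n'=tn/2\ge n/C^L$. Let $\hat P_h(s'|z)$ be the length of time during which the latest first-stream outcome of $(h,z)$ has next state $s'$. Define
$$\hat w_1=w_1,\qquad\hat w_{h+1}(s',a')=\frac1{m_a}\sum_z\hat w_h(z)\hat P_h(s'|z).$$

There is no arrival between times $u$ and $u'$ with probability $e^{-\alpha|u-u'|}$. The integral of this probability over $[0,1]^2$ is at most
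$$k_h(z)=\min\{1,\ 2/(n'w_h(z))\}.$$
Hence, for $f\ge0$ and the true kernel $P_h$, at each pair we have
$$\mathbb E\hat P_hf\le P_hf,\qquad\mathbb E(\hat P_hf)^2\le(P_hf)^2+k_hP_h(f^2).$$

We claim that, for every nonnegative function $f$ on pairs,
$$\mathbb E\Big(\sum_z\hat w_h(z)f(z)\Big)^2\le\Big(\sum_zw_h(z)f(z)\Big)^2+\frac{K_h}{n'}\sum_zw_h(z)f(z)^2,$$
where $K_1=0$ and $K_{h+1}=2K_h+2$. Applying the claim at stage $h$ to an indicator gives
$$k_h(z)\,\mathbb E\hat w_h(z)^2\le(K_h+2)\,w_h(z)/n'.\tag{12}$$
Independence across pairs, Jensen's inequality and (12) then give the claim at stage $h+1$.

On real labels, $\oplus$ is Lipschitz. Replacing the data and auxiliary randomness of $(h,z)$ by an independent copy therefore changes the output by at most
$$C^h\hat w_h(z)\,|Y_h(z)-Y_h'(z)|.$$
The two random factors are independent, because they depend on disjoint stages.

Given the later stages, the time average has variance at most $C\beta_h^2k_h(z)$. Also $g(\tau)^2\le\min\{1,R\tau\}$, so $\mathbb Eg(\tau\wedge1)^2\le CRk_h(z)$. It follows that
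$$\mathbb E|Y_h(z)-Y_h'(z)|^2\le CR^{4L}k_h(z)\le C^LTk_h(z).$$
The Efron–Stein inequality and (12) yield $\operatorname{Var}Z(\zeta)\le C^LT/n$. By Lemma 3,
$$\operatorname{Var}\hat\chi_T\le C^LT\,22^{2T}/n\le C^Le^{7T}/n.\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1. Upper Bound

Draw independent Poisson variables $n_1,\dots,n_L$ with mean $n/(2L)$. Assign $n_h$ separate episodes to stage $h$, and retain only their stage-$h$ transitions. With unlimited episodes, this gives Poisson data with rates $nw_h(z)/(2L)$. For $n\ge200$, the available episodes suffice with probability at least $0.99$.

Take $T=\max\{2,\lfloor(\log m_s)/14\rfloor\}$. By Theorem 1 and the Cauchy–Schwarz inequality, the mean squared error with Poisson data is at most
$$C^L\Big(\frac{m_s}{nT}+\frac{\sqrt{m_s}}n\Big)\le\frac{C^Lm_s}{n\log m_s}.$$
Markov's inequality gives the interval. The interval $[0,L]$ handles $n<200$ and the case where the minimum in the theorem equals one.

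### B.2. Lower Bound

We use the standard two-prior argument here and below. Suppose two priors produce data laws within total variation distance $1/2$. Suppose also that they place $\chi^*$, each with probability at least $0.9$, in sets separated by $2\delta$. Then $\Delta_n\ge\delta$, since a shorter interval would give a test with both error probabilities at most $0.15$.

**Lemma 4.** *For each integer $d\ge2$, there are finitely supported probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $2d$ such that*
$$\int u^2\,d\nu_0\le\frac C{d^2},\qquad\Big|\int|u|\,d(\nu_0-\nu_1)\Big|\ge\frac cd.$$

*Proof.* Let $K(x)$ be the Jackson kernel, proportional to $(\sin(dx/2)/\sin(x/2))^4$ and normalized to have mean one over a period. It has degree $2d-2$ and nonnegative Fourier coefficients. Moreover, $K(0)\ge cd$, and the mean of $K(x)\sin^2x$ is at most $C/d^2$.

For $0\le j<8d$, put $x_j=\pi j/(4d)$. Let $\nu_b$ assign mass $K(x_j)/(4d)$ to $\sin x_j$ for each $j\equiv b\pmod2$. Both grids integrate trigonometric polynomials of degree below $4d$ exactly. This proves every claim except the last.

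The difference of the means of $|u|$ is twice the sum of the Fourier coefficients of $K(x)|\sin x|$ at odd multiples of $4d$. The coefficient of $|\sin x|$ at a nonzero frequency $l$ is $-2/(\pi(l^2-1))$ for even $l$ and zero for odd $l$. All contributions thus have the same sign. Frequency $4d$ alone contributes, in absolute value, at least
$$\frac c{d^2}\sum_{l\text{ even}}\hat K(l)=\frac{c\,(K(0)+K(\pi))}{2d^2}\ge\frac cd.\qquad∎$$

For bounded $m_s$, testing two Bernoulli reward means gives $\Delta_n\ge c/\sqrt n$. Now let $k=m_s$ be large, and put
$$d=\lceil4\log_2k\rceil,\qquad\mu=d/100,\qquad b=\max\{1/d,\sqrt{n/(k\mu)}\}.$$
Draw $u_1,\dots,u_k$ independently from $\nu_0$ or from $\nu_1$. Set $x_i=\mu(b+u_i)^2$ and $y_i=\mu(b-u_i)^2$.

At stage 1, every pair leads to state $i$ with probability proportional to $x_i+y_i$. At stage 2 in state $i$, action 1 pays a Bernoulli variable with mean $x_i/(x_i+y_i)$, and every other action pays its complement. All other rewards vanish, and later transitions are fixed. Then
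$$\chi^*=\frac12+\frac{b\sum_i|u_i|}{\sum_i(b^2+u_i^2)}.$$

With probability $1-o(1)$ as $k\to\infty$, the averages of $|u_i|$ and $u_i^2$ are within $k^{-1/3}=o(d^{-2})$ of their means. Since $b\ge1/d$, Lemma 4 shows that the two priors separate $\chi^*$ by at least
$$\frac c{bd}\ge c\min\{1,\sqrt{k/(nd)}\}.$$

An episode under any policy can be simulated from one draw of the distribution proportional to $(x_1,y_1,\dots,x_k,y_k)$. Independent Poisson counts with these means supply at least $n$ draws with probability $1-o(1)$. It suffices to compare the laws of these counts.

For one state, use two independent Poisson variables of mean $\lambda=\mu(1+b^2)$ as the reference law. The likelihood ratios at $u$ and $u'$ have inner product
$$\exp\{A_+(u)A_+(u')+A_-(u)A_-(u')\},\qquad A_\pm(u)=\frac{\mu(b\pm u)^2-\lambda}{\sqrt\lambda}.$$
The polynomials $A_\pm$ are quadratic and bounded by $3\sqrt\mu$. By moment matching, the squared $L^2$ distance between the two mixture likelihood ratios is at most
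$$4\sum_{l>d}\frac{(18\mu)^l}{l!}\le4\cdot2^{-d}.$$
Over all states, the total variation distance is at most $k2^{-d/2}\le1/k$. ∎

## Appendix C. Proof of Theorem 3

### C.1. Upper Bound

We choose constants so that each exceptional event below has probability at most $0.005$. Throughout, $T=\lfloor\Lambda/14\rfloor$ and $L=O(\log\Lambda)$.

*Obtaining Poisson data.* We use the following result of Li et al. (2022, Lemma 8). Consider a chain on $N$ states with stationary law $w\ge\eta$ and mixing time at most $t_{\rm mix}$. From any initial state, if $l\ge Ct_{\rm mix}\eta^{-1}\log(4N/\delta)$, then with probability at least $1-\delta$ every state $z$ is visited between $lw(z)/2$ and $3lw(z)/2$ times in $l$ steps.

Apply this to both halves of the trajectory. Condition on a first half whose counts satisfy $n_1(z)\in[nw(z)/4,\,3nw(z)/4]$. The second half can be generated from independent infinite sequences of outcomes, one for each pair. With high probability, it reveals at least $n_1(z)/3$ terms of each sequence.

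Reserve $\lfloor n\eta/50\rfloor$ terms for a pilot. Then assign to stage $h$ an independent Poisson number of further terms, with mean $\lambda_h(z)=n_1(z)/(100h^2)$. Since $n\eta\ge C\Lambda$, all required terms are available with high probability. We may therefore analyze the estimator on the infinite sequences. Assumption 1 and stationarity give $w_h\le p^{-h-1}w$, so
$$\lambda_h(z)\ge\underline\lambda_h:=\frac{n\eta}{400h^2},\qquad\lambda_h(z)\ge\frac{np^{h+1}}{400h^2}\,w_h(z).\tag{13}$$

*The pilot.* Use half of the reserved outcomes to compute the plug-in value function $V^{(0)}$. Hoeffding's inequality and contraction give
$$\|V^{(0)}-V^*\|_\infty\le C\sqrt{\Lambda/(n\eta)}$$
with high probability. Starting from $V^{(0)}$, apply $L'=\lceil\log\Lambda/\log(1/\gamma)\rceil$ sweeps of empirical value iteration. Each sweep uses $k=\lfloor n\eta/(100L')\rfloor$ fresh outcomes per pair. Call the result $\hat V$.

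Let $\tilde\chi$ be the true optimal value of the $L$-stage discounted problem with terminal value $\hat V$. We claim that, with high probability,
$$|\tilde\chi-\chi^*|\le C\gamma^L(\log\Lambda)^{3/2}/\sqrt{n\eta}.\tag{14}$$

Starting the sweeps at $V^*$ instead changes $\tilde\chi$ by at most $\gamma^{L+L'}\|V^{(0)}-V^*\|_\infty$. For the run started at $V^*$, track
$$\max_s\log\mathbb E\exp\big(\sqrt k\,|V(s)-V^*(s)|\big),$$
which is initially zero. Each empirical sweep increases it by at most $C$. This follows from Hoeffding's lemma, Jensen's inequality, and bounding the maximum of exponentials over actions by their sum. The same bound holds for the next $L$ exact sweeps if the error after $i$ of them is divided by $\gamma^i$. The final expected error is thus at most $C\gamma^L(L+L')/\sqrt k$. Markov's inequality proves (14).

*General discount factors.* Condition on the pilot. Absorb the discounting and the terminal value into the rewards, and multiply them by $1-\gamma$. Theorem 1 and (13) then estimate $\tilde\chi$ with root mean squared error at most $CC_1^L/\sqrt{n\eta\Lambda}$, where $C_1\ge2$ depends only on $m_a$ and $p$.

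Take $L=\lceil\log\Lambda/(4\log C_1)\rceil$. Together with (14), this gives
$$\Delta_n\le\frac C{\sqrt{n\eta}}\Big(\Lambda^{-1/4}+\Lambda^{-\log(1/\gamma)/(5\log C_1)}\Big).\tag{15}$$

*Small discount factors.* We now obtain exponent $1/2$ for $\gamma\le\gamma_0(m_a,p)\le1/e$. Take $L=\lceil\log\Lambda\rceil$, so that (14) is negligible. In the rest of this subsection, the constants in the analysis of the estimator do not depend on $\gamma$.

Modify Algorithm 1 as follows. Put all kept observations in the first stream. Use marks $(r,0)+\gamma X_{h+1}(s')$ and terminal labels $X_{L+1}(s)=(\hat V(s),0)$. Set
$$\omega=1+\zeta^{1/21},\qquad t=\frac{1+T\omega^{-21}}2,\qquad Y_h(z)=\hat\xi+(0,\sigma_h),\qquad\sigma_h=\frac{16C_0\,\omega^{12}}{\sqrt{T\underline\lambda_h}}.$$
At the nodes, $t\in[1/2,1]$.

We check the conditions of Lemma 2(a), with $\alpha=t\lambda_h(z)$ and $B_h=2+|\sigma_h|$. For $\operatorname{Re}\zeta\ge0$, we have $|\arg\sigma_h|\le2\pi/7<7\pi/24$. Inequality (10), with $M=21$, gives
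$$\operatorname{Re}t\ge\max\Big\{\frac12,\frac T{4|\omega|^{22}}\Big\},\qquad\Gamma\le2\min\{|\omega|,T^{1/21}\}.$$
The last bound also uses $|t|\le1$ when $|\omega|\ge T^{1/21}$. For small $\eta$ and $h\le L$, it follows that
$$\frac{C_0\Gamma}{\sqrt{\alpha_0}}\le\min\Big\{\frac{|\sigma_h|}4,\frac12\Big\},$$
because $\underline\lambda_h\ge c\Lambda/(\log\Lambda)^2$. Hence $C_0\Gamma B_h/\sqrt{1+\alpha_0}\le|\sigma_h|$.

Since $|\sigma_{h+1}|\le2|\sigma_h|$, labels in the stage-$(h+1)$ domain produce marks of norm at most $1+C\gamma B_h\le B_h$, provided $\gamma_0$ is small. The terminal marks have norm at most 2. Thus the lemma applies at every stage.

Repeat the induction (11), centered at the Q-values of the $L$-stage problem. Each step now multiplies the coefficient of the label error by $C\gamma$. Consequently,
$$|\Phi(\zeta)-\tilde\chi|\le C\sum_{h\le L}(C\gamma)^{h-1}|\sigma_h|\le\frac{C|1+\zeta|}{\sqrt{Tn\eta}}.$$

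At the nodes, $B_h\le C$. In the argument of Section A.5, the influence of stage $h$ gains a factor $\gamma^{h-1}$, and (13) allows $n'=n/C^h$ through that stage. Thus
$$\operatorname{Var}Z(\zeta)\le\frac Cn\sum_h(C\gamma)^{2(h-1)}\le\frac Cn.$$
Lemma 3 gives root mean squared error at most $C/\sqrt{n\eta\Lambda}$. This proves the upper bound for $\gamma\le\gamma_0$. For $\gamma>\gamma_0$, it follows from (15) once $c_0$ is small enough.

### C.2. Lower Bound

Define a family $\mathcal T(k,\ell)$ consisting of a hub and $k$ binary trees of depth $\ell\ge1$. The initial state is the hub. Under every action, the agent leaves the hub with probability $1/(\ell+1)$ and moves to a uniformly chosen root. Within a tree, action 1 moves left and all other actions move right. Each leaf pays a Bernoulli reward and returns to the hub. All other rewards vanish.

Only the leaf means are unknown. The Bellman equation at the hub gives
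$$\chi^*=\frac{A_\ell}k\sum_{i=1}^k(\text{largest leaf mean in tree }i),\qquad A_\ell\ge\frac{\gamma^{\ell+1}}{\ell+1},\tag{16}$$
where $A_\ell$ depends only on $\gamma$ and $\ell$.

Let $\pi$ choose action 1 with probability $1/2$ and divide the rest equally. Put $B=2^\ell$ and $k=\lfloor1/(4m_a\eta(\ell+1)B)\rfloor$. The hub has stationary mass $1/2$, and $w\ge\eta$. From any state, the chain is at the hub after $\ell+1$ steps with probability at least $1/4$. Its mixing time is therefore $O(\ell)$, and Assumption 1 holds for both choices of $\ell$ below.

By a Chernoff bound, with probability $1-o(1)$ as $\eta\to0$, every leaf is visited at most
$$n_0=\lceil2n/(kB)\rceil\le Cn\eta\ell$$
times. It suffices to compare experiments that reveal $n_0$ rewards from every leaf.

*Shallow trees.* Take $\ell=1$, $d=\lceil4\log_2k\rceil$ and $\delta^2=d/(32n_0)\le1/16$. Give the two leaves of tree $i$ the means $1/2\pm\delta u_i$, where the $u_i$ are drawn from a prior of Lemma 4.

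Relative to fair coins, the likelihood ratios for one tree have inner product $(1+4\delta^2uu')^{2n_0}$. The squared $L^2$ distance between the mixtures is at most
$$4\sum_{l>2d}\frac{(d/4)^l}{l!}\le4\cdot2^{-2d}.$$
The total variation distance over all trees is $o(1)$. By (16) and concentration of the average, the priors separate $\chi^*$ by $c\delta/d$. Hence
$$\Delta_n\ge\frac c{\sqrt{n_0d}}\ge\frac c{\sqrt{n\eta\Lambda}}.\tag{17}$$

*Deep trees.* Take $d=\lceil\Lambda\rceil$, and choose $\ell$ so that $400d^4\le B<800d^4$. Let $f(u)=1-(1-u)^B$ on $[0,B^{-1/2}]$.

No polynomial $q$ of degree $d$ approximates $f$ within $1/4$. Such a polynomial would have $q(1/B)-q(0)\ge1/2-1/e>1/8$. Markov's polynomial inequality would instead give
$$q(1/B)-q(0)\le\frac{5d^2}{2\sqrt B}\le\frac18.$$
This is the classical argument for the approximate degree of OR (Nisan and Szegedy 1994). By the Hahn–Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on this interval that have equal moments through order $d$ and satisfy $|\int f\,d(\nu_0-\nu_1)|\ge1/2$.

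For each tree independently, draw $u$ from the chosen measure. Independently give each leaf mean $1/2+\delta$ with probability $u$ and mean $1/2$ otherwise, where $\delta^2=1/(8n_0)$. The expected maximum is $1/2+\delta f(u)$. The priors therefore separate $\chi^*$ by $A_\ell\delta/4$ with probability $1-o(1)$.

Let $\mathcal L_i$ be the likelihood ratio of the raised mean at leaf $i$, relative to fair coins. Under the reference law, the variables $\mathcal L_i-1$ are independent and centered, with variance $(1+4\delta^2)^{n_0}-1\le1$. Expand $\prod_i(1+u(\mathcal L_i-1))$ and use moment matching. The squared $L^2$ distance between the mixtures for one tree is at most
$$\sum_{j>d}\binom BjB^{-j}\le\frac1{d!}.$$
Since $k\le e^d$, the total variation distance over all trees is $o(1)$. Thus
$$\Delta_n\ge\frac{c\,\gamma^\ell}{\ell^{3/2}\sqrt{n\eta}}\ge\frac{c\,\Lambda^{-6\log(1/\gamma)}}{\sqrt{n\eta}},$$
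where we used $4/\log2<6$. Combining this with (17) completes the proof. ∎

## Appendix D. Proof of Theorem 4

*Part 1.* Start with $\mathcal T(k,1)$, where $k$ is the largest power of two with $4k\le m_s$. Add a deterministic binary selector tree whose leaves are the $k$ roots. Departures from the hub under actions other than 1 now enter the selector. The diameter is at most $10\log m_s$.

Suppose all leaf means lie in $[1/4,3/4]$. The largest root value is then at most three times the average root value. For large $k$, we have $\gamma^{\log_2k}<1/3$, so the selector is suboptimal and (16) still holds.

Consider a convergent rule under the MDP whose leaf means all equal $1/2$. At least half of the trees have limiting frequency at most $2/k$. With probability tending to one, each of their leaves is visited at most $n_0=\lceil3n/k\rceil$ times.

Place the shallow-tree priors of Section C.2 on these trees only, using this $n_0$. For every resulting MDP, the likelihood ratio of the trajectory has second moment at most $(1+4\delta^2)^n$ under the tied MDP. This is bounded as $n\to\infty$. By the Cauchy–Schwarz inequality, the visit bound also holds with probability tending to one under both priors.

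On that event, the trajectory is determined by $n_0$ rewards per perturbed leaf and by randomness common to both priors. The argument for (17) gives
$$\delta_n\ge c/\sqrt{n_0d}\ge c\sqrt{k/(n\log k)}.$$

*Part 2.* From any state, some policy reaches any given target within $\lceil2D\rceil$ steps with probability at least $1/2$. Uniformly random actions do so with probability at least $m_a^{-\lceil2D\rceil}/2$. The empirical transition kernel from step 1 is therefore consistent, uniformly over the class.

Use the routes that maximize the empirical probability of reaching each target within $\lceil2D\rceil$ steps. With probability tending to one, all have true success probability at least $1/4$. Repeating a route until it succeeds produces a fresh independent outcome at any pair in at most $13D$ expected steps.

Measure the cost of $U_j(z)$ in batches of at most $m$ outcomes. Its cost $a_j$ satisfies $a_0=0$ and
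$$a_j\le J^j+\sum_{l=1}^{j-1}J^{j-l}(1+m_aa_l+m_aa_{l-1}).$$
Induction gives $a_j\le(5m_aJ)^j$. Steps 2–4 thus need at most $2mN$ outcomes. By Markov's inequality, they fit within the remaining budget with probability at least $0.99$.

With probability at least $0.99$, the pilot satisfies $\|\hat Q-Q\|_\infty\le\epsilon_0:=C\sqrt{(\log N)/m}$. Condition on such a pilot. The error $U^*=Q-\hat Q$ solves
$$U^*(z)=\mathbb E[r+\gamma\hat V(s')-\hat Q(z)\mid z]+\gamma\,\mathbb E[\phi_{s'}(U^*(s',\cdot))\mid z].$$
Each $\phi_s$ is 1-Lipschitz in the maximum norm and vanishes at zero. Define
$$e_j=\max_s\Big(\mathbb E\max_a|U_j(s,a)-U^*(s,a)|^2\Big)^{1/2}.$$
The expectations in the definition of $U_j$ telescope, so its bias is at most $\gamma e_{j-1}$. Bounding the standard deviations of the averages gives
$$e_j\le\gamma e_{j-1}+\sqrt{m_a}\Big(\epsilon_0J^{-j/2}+\gamma\sum_{l=1}^{j-1}(e_l+e_{l-1})J^{-(j-l)/2}\Big).$$

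Put $u=\sqrt{m_a/J}$, so that $\gamma+5u\le\theta<1$. We have $e_0\le\epsilon_0$. If $e_l\le\epsilon_0\theta^l$ for all $l<j$, the right side is at most
$$\epsilon_0\theta^{j-1}\Big(\gamma+u+\frac52u\Big)\le\epsilon_0\theta^j.$$
The same bound holds at $z_0$, whose target is $\gamma(\chi^*-\rho^T\hat V)$. The final root mean squared error is therefore at most $C\epsilon_0N^{-\kappa}$. Markov's inequality proves part 2.

*Part 3.* Use $\mathcal T(1,\ell)$ with the largest $\ell$ such that $2^{\ell+1}\le m_s$. Its diameter is at most $3(\ell+1)$. When all leaf means equal $1/2$, some leaf has expected visit count at most $n2^{-\ell}$ under the given procedure.

Raise that leaf's mean by $\delta=c\sqrt{2^\ell/n}$. The relative entropy between the two trajectory laws is at most $Cn2^{-\ell}\delta^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. By (16), their optimal values differ by at least $\gamma^{\ell+1}\delta/(\ell+1)$, which proves the claim. ∎

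## References

Al Marjani A, Garivier A, Proutiere A (2021) Navigating to the best policy in Markov decision processes. arXiv:2106.02847.

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Beck C, Jentzen A, Kleinberg K, Kruse T (2023) Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cook JR, Stefanski LA (1994) Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89.

Hirano K, Porter JR (2012) Impossibility results for nondifferentiable functionals. *Econometrica* 80.

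Hu M, Hu JQ, Zhou E (2026) Optimal data acquisition for reinforcement learning: A large deviations perspective. arXiv:2605.28675.

Jiao J, Han Y, Weissman T (2018) Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.

Kong W, Valiant G, Brunskill E (2020) Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Laber EB, Lizotte DJ, Qian M, Pelham WE, Murphy SA (2014) Dynamic treatment regimes: Technical challenges and applications. *Electronic Journal of Statistics* 8.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Li G, Wei Y, Chi Y, Gu Y, Chen Y (2022) Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory* 68.

Lu N, Lee E, Ao R, Simchi-Levi D, Lu J (2026) Optimal value inference for reinforcement learning. arXiv:2609.09981.

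Luedtke AR, van der Laan MJ (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

Polyanskiy Y, Wu Y (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv preprint.

Shi C, Zhang S, Lu W, Song R (2022) Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *Journal of the Royal Statistical Society, Series B* 84.

Valiant G, Valiant P (2011) The power of linear estimators. *FOCS*.

Weingarten D (2002) Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals. *Physical Review Letters* 89.

Whitehouse J, Austern M, Syrgkanis V (2025) Inference on optimal policy values and other irregular functionals via smoothing. arXiv preprint.

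Zhu Y, Dong J, Lam H (2024) Uncertainty quantification and exploration for reinforcement learning. *Operations Research* 72. arXiv:1910.05471.

Zurek M, Chen Y (2026) Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
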